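\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{assA}{Assumption A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}_1}
\newcommand{\uS}{\underline{\Sigma}}
\newcommand{\uP}{\underline{P}}
\newcommand{\ut}{\underline{\theta}}
\newcommand{\hl}{\hat{\underline{\theta}}}
\newcommand{\hu}{\hat{\underline{\theta}}{}^{u}}
\newcommand{\fdr}{\mathsf{FDR}}
\newcommand{\pow}{\mathsf{PWR}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
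\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Power analysis of knockoff filters without distributional limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Rigollet showed that a functional of the precision matrix, the effective signal deficiency (ESD), decides whether the knockoff filter can have small FDR and high power at once. Their theorem assumes a Gaussian limit for the empirical distribution of the debiased Lasso, and this limit need not exist. We remove the assumption. If $n/p\to\delta>2$, the ESD characterizes consistency for all nonsingular Gaussian knockoffs, with no condition on the covariance. For every $\delta<2$ the criterion is false. A corrected ESD is valid for every $\delta>0$, provided only that the average variance of the predictors is bounded. Under a further tightness condition we also determine the exact asymptotic power. Finally, for $\delta>2$ we characterize the covariance matrices for which some knockoff filter is consistent, among all mechanisms and all statistics, and give one construction that is consistent for all such matrices.
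\end{abstract}

\section{Introduction}

A variable selection procedure is useful when it finds most of the relevant predictors and reports few irrelevant ones. The knockoff filter \cite{BC15,CFJL18} guarantees the second property under any correlation between the predictors. This paper asks when it also has the first.

We observe $n$ independent copies of $(X,Y)\in\R^p\times\R$, where $X\sim\cN(0,\Sigma)$ and $\Sigma\succ0$ is known. In matrix form, and with the scaling of \cite{LR19},
$$
\mathbf Y=\mathbf X\theta+\xi,\qquad \xi\sim\cN(0,n\sigma^2I_n)\ \text{independent of }\mathbf X .
$$
Let $\cH=\{j:\theta_j\ne0\}$. A selected set $\hat S$ has false discovery rate and power
$$
\fdr=\E\frac{|\hat S\setminus\cH|}{|\hat S|\vee1},\qquad \pow=\E\frac{|\hat S\cap\cH|}{|\cH|}.
$$

A \emph{knockoff} of $X$ is a vector $\tilde X$, independent of $Y$ given $X$, such that exchanging any $X_j$ with $\tilde X_j$ preserves the law of $(X,\tilde X)$. The pair then has covariance
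\begin{equation}\label{eq:cov}
\uS=\begin{bmatrix}\Sigma&\Sigma-\diag(s)\\ \Sigma-\diag(s)&\Sigma\end{bmatrix},\qquad 0\preceq\diag(s)\preceq2\Sigma .
\end{equation}
Write $P=\Sigma^{-1}$, $\uP=\uS^{-1}$ and $\ut=(\theta,0)\in\R^{2p}$. The filter studied in \cite{LR19} has four steps.
\begin{enumerate}
\item {\bf Knockoffs.} Draw a knockoff of each row of $\mathbf X$ and set $A=[\mathbf X,\tilde{\mathbf X}]$.
\item {\bf Scores.} Compute the Lasso, its residual and its residual degrees of freedom,
$$
\hl=\argmin_{b\in\R^{2p}}\Big\{\frac1{2n}\|\mathbf Y-Ab\|^2+\lambda\|b\|_1\Big\},\qquad r=\mathbf Y-A\hl,\qquad N=n-\|\hl\|_0 .
$$
The debiased Lasso is $\hu=\hl+\uP A^\top r/N$, with $\hu=\hl$ if $N=0$. Put $\Delta_j=|\hu_j|-|\hu_{j+p}|$.
\item {\bf Threshold.} For a level $q\in(0,1)$, let $T$ be the smallest nonzero $t\in\{|\Delta_1|,\dots,|\Delta_p|\}$ with
\begin{equation}\label{eq:thr}
1+\#\{j:\Delta_j\le-t\}\le q\,\#\{j:\Delta_j\ge t\},
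\end{equation}
and let $T=\infty$ if there is none.
\item {\bf Selection.} Report $\hat S=\{j:\Delta_j\ge T\}$.
\end{enumerate}
The scores are \emph{antisymmetric}: exchanging columns $j$ and $j+p$ changes the sign of $\Delta_j$ and nothing else. Hence $\fdr\le q$ \cite{CFJL18}. The offset $1$ in \eqref{eq:thr} is needed for this guarantee. It is omitted in \cite{LR19}, and our power statements hold with or without it.

Liu and Rigollet \cite[Theorem~5]{LR19} proved that the power is close to one when most diagonal entries of $\uP$ are small. They assume a \emph{standard distributional limit}: the empirical distribution of the errors $\hu_j-\ut_j$ must converge almost surely to a deterministic Gaussian scale mixture. Their converse \cite[Proposition~6]{LR19} assumes a stronger bivariate limit and equal nonzero coefficients. These limits are hypotheses on the output of the algorithm, and they can fail even when $\Sigma$ is well conditioned (Section~\ref{sec:gen}).

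\medskip\noindent{\bf Our contribution.} We prove both directions of this characterization, for the same filter, without any distributional limit and without bounds on the eigenvalues of $\uS$ (Theorem~\ref{thm:main}). The converse covers general coefficients and every level $q$. The original criterion holds for all covariances when $n/p\to\delta>2$ and fails for each $\delta<2$. A corrected criterion covers every $\delta>0$. We also compute the power when it lies strictly between zero and one (Theorem~\ref{thm:exact}), and we optimize over all mechanisms and statistics to obtain a criterion in terms of $\Sigma$ alone (Theorem~\ref{thm:best}).

\medskip\noindent{\bf Notation.} The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $\Q$ is the standard Gaussian upper tail. Limits are taken as $p\to\infty$, and dependence on $p$ is suppressed. For $x\in[0,\infty)^p$, the L\'evy--Prokhorov distance from its empirical distribution to the point mass at zero is
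$$
\|x\|_\LP=\inf\{\eps>0:\#\{j:x_j\ge\eps\}\le\eps p\}.
$$

\section{Existing work}

For independent Gaussian predictors, the asymptotic power of Lasso-based knockoff filters is computed in \cite{WBC17,WSBBC20,WJ22}. For correlated predictors, \cite{FDLL20} proves consistency under eigenvalue conditions on the joint covariance, and \cite{KLM20} obtains phase diagrams for block diagonal designs. Spector and Janson \cite{SJ22} minimize $\tr\uP$ and prove consistency in low dimensions when $\lambda_{\min}(\Sigma)$ is bounded below. Spector and Fithian \cite{SF22} find asymptotically optimal statistics for a given mechanism. Li and Fithian \cite{LF21} bound the power of all fixed-X knockoff methods. The lower bound of Section~\ref{sec:best} is a model-X counterpart of theirs. It uses the view of a knockoff sign as a two-point test, as in \cite{KR20}.

The standard distributional limit was predicted by Javanmard and Montanari \cite{JM14} with the replica method. Two rigorous results are closest to ours. Celentano, Montanari and Wei \cite{CMW23} prove a Gaussian approximation for the debiased Lasso when the eigenvalues of the covariance are bounded above and below and $N/n$ stays away from zero. Bellec and Zhang \cite{BZ23} prove normality in most directions when there are more rows than columns or the penalty is strongly convex. They treat the remaining Lasso case under additional conditions.

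These works supply much of the approximation we need when $\delta>2$ or $\uS$ is well conditioned. However, $\uS$ is ill conditioned whenever the predictors share a strong common factor or $s$ approaches the boundary in \eqref{eq:cov}. We follow the Stein approach of \cite{BZ21,BZ23} and the Gaussian comparison approach of \cite{TOH15,CMW23}, and add one step to each. An integration by parts bounds the sensitivity of the residual in terms of itself, which removes the need for curvature. A comparison over all level sets of the penalty allows the residual to be of smaller order than the noise. This is a degenerate case for comparison arguments; see \cite{Han22} for constrained least squares.

\section{Overview of the main results}

We keep the conditions that \cite{LR19} places on $\theta$ and drop those on $\hu$.

\begin{assA}
The numbers $\sigma,\lambda>0$ are fixed, $n/p\to\delta\in(0,\infty)$, and $(X,\tilde X)\sim\cN(0,\uS)$ with $\uS\succ0$. Moreover:
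\begin{enumerate}
\item[(i)] The empirical distribution of the deterministic vector $\theta$ converges weakly to the law of a variable $\Theta$, with $\|\theta\|_0/p\to\alpha=\p[\Theta\ne0]>0$ and $\|\theta\|_1/p\to\beta<\infty$.
\item[(ii)] Either $\delta>2$ or $\tr\Sigma=O(p)$.
\end{enumerate}
\end{assA}

Condition (ii) holds for standardized predictors, whatever their correlations.

\begin{defn}[Effective noise]
For $\tau,\zeta>0$ and $g\sim\cN(0,I_{2p})$, let
$$
b^*=\argmin_b\Big\{\frac\zeta2\|\uS^{1/2}(b-\ut)-\tau g\|^2+\lambda\|b\|_1\Big\},\qquad h^*=\uS^{1/2}(b^*-\ut).
$$
From now on, $(\tau,\zeta)$ is the solution of
\begin{equation}\label{eq:fp}
\tau^2=\sigma^2+\frac1n\E\|h^*\|^2,\qquad \zeta=1-\frac1{n\tau}\E[g^\top h^*].
\end{equation}
\end{defn}

These are the equations of \cite{JM14} at finite $p$. They have a unique solution whenever $\uS$ is invertible and $\sigma>0$ \cite[Theorem~1]{CMW23}. We do not require $\tau$ to converge, or $\zeta$ to stay away from zero.

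\begin{defn}[Deficiencies]
The ESD of \cite{LR19} and the \emph{corrected ESD} are
$$
L_0=\limsup\|(\uP_{jj})_{j\le p}\|_\LP,\qquad L=\limsup\|(\tau^2\uP_{jj})_{j\le p}\|_\LP .
$$
The \emph{risk} of the filter is $\risk=\inf_{q\in(0,1)}\limsup\{\fdr+1-\pow\}$.
\end{defn}

As in \cite{LR19}, \emph{consistency} means $\risk\to0$ in a second limit, taken along a family of sequences with common $\Theta,\beta,\sigma,\lambda,\delta$. A converse needs the signal to be spread over easy and hard coordinates alike. We call the support \emph{balanced} if
$$
\sup_x\Big|\frac{\#\{j\in\cH:\uP_{jj}\ge x\}}{|\cH|}-\frac{\#\{j\le p:\uP_{jj}\ge x\}}{p}\Big|\to0 .
$$
A uniformly random support, as in \cite[Proposition~6]{LR19}, is almost surely balanced by Hoeffding's inequality and a union bound. For balanced supports our results are as follows.

\medskip\noindent{\sc Any sampling rate:} the filter is consistent if and only if $L\to0$.

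\medskip\noindent{\sc Sampling rate above two:} the filter is consistent if and only if $L_0\to0$. No smaller constant can replace two.

\medskip\noindent{\sc Best knockoff:} for $\delta>2$ and randomly placed coefficients, some knockoff filter is consistent if and only if $\Sigma^{-1}$ has vanishing operator norm after a vanishing fraction of the variables is deleted.

\section{Baseline: the debiased Lasso for arbitrary covariance}

The following statement takes the place of the standard distributional limit.

\begin{thm}\label{thm:gauss}
Under Assumption~A, $\sigma\le\tau=O(1)$ and $\|r\|/N-\tau\to0$ in probability. Let $a\in\R^{2p}$ be any deterministic sequence with $a^\top\uP a=O(1)$ and $a^\top(\hl-\ut)=O_P(1)$. Then there are variables $Z\sim\cN(0,1)$ such that
$$
a^\top(\hu-\ut)=\tau\,(a^\top\uP a)^{1/2}Z+o_P(1).
$$
\end{thm}

The first claim shows that the correction factor $\tau$ can be estimated from the Lasso fit. The condition on $a^\top(\hl-\ut)$ is automatic for most coordinates. Indeed, comparing the Lasso objective at $\hl$ and at $\ut$ gives $\E\|\hl\|_1\le\|\theta\|_1+n\sigma^2/(2\lambda)=O(p)$. Call an index $j\le p$ \emph{$M$-regular} if
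$$
|\theta_j|+\E|\hl_j|+\E|\hl_{j+p}|\le M .
$$
All but a fraction $O(1/M)$ of the indices are $M$-regular. Theorem~\ref{thm:gauss} applies to every deterministic choice of regular indices, in particular to the worst choice for each $p$. Its consequences therefore hold uniformly over such indices.

\section{Results for general knockoff mechanisms}\label{sec:gen}

Let $F(x)=\p[\,|\Theta|\le x\mid\Theta\ne0\,]$, so that $F(x)\to0$ as $x\to0$. Our main result is the following.

\begin{thm}\label{thm:main}
Under Assumption~A, for every $q\in(0,1)$,
\begin{align}
\limsup\,(1-\pow)&\le F(3L^{1/4})+\frac{14L}{\alpha q},\label{eq:up}\\
1-\pow&\ge\frac1{|\cH|}\sum_{j\in\cH}\Q\bigg(\frac{|\theta_j|}{\tau\sqrt{2\uP_{jj}}}\bigg)-o(1).\label{eq:low}
\end{align}
If the support is balanced, then
\begin{equation}\label{eq:two}
\frac L2\,\Q\Big(\frac{\sqrt2\,\beta}{\alpha L^{3/2}}\Big)\ \le\ \risk\ \le\ F(3L^{1/4})+\frac{15\sqrt L}{\alpha},
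\end{equation}
where the left side is $0$ if $L=0$. In particular, the filter is consistent if and only if $L\to0$.
\end{thm}

For $\delta>2$, the effective noise is bounded independently of the covariance.

\begin{cor}\label{cor:two}
Under Assumption~A with $\delta>2$,
$$
(1\wedge\sigma^2)L_0\le L\le(1\vee\bar\tau^2)L_0,\qquad \bar\tau^2=\frac{\sigma^2\delta}{\delta-2}+\frac{\lambda\beta\delta}{(\delta-2)^2}.
$$
Hence, for arbitrary positive definite $\uS$ and balanced supports, the filter is consistent if and only if $L_0\to0$.
\end{cor}

The covariance-free bound in \cite[Theorem~5]{LR19} is stated for $\delta>2$, while the discussion there mentions $\delta>1$. The first range is the correct one, already for diagonal covariances.

\begin{prop}[Failure below two]\label{prop:sharp}
Let $\delta<2$ and let $\theta$ satisfy Assumption~A(i). There is $c>0$ with the following property. For every large $\kappa$ there are diagonal matrices $\Sigma$, with independent knockoffs, such that Assumption~A holds, the support is balanced and $L_0\le1/\kappa$, and yet $\risk\ge c$ for every $\lambda>0$.
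\end{prop}

At $\delta=2$, Theorem~\ref{thm:main} applies, but we do not decide whether $L_0$ can replace $L$.

Next we determine the power itself. Let $\pow_{\sf G}(q)$ be the power of the filter at level $q$ when $\hu$ is replaced by the Gaussian vector $\ut+\tau\uP^{1/2}g$.

\begin{thm}\label{thm:exact}
Suppose that Assumption~A holds, that $\tr\Sigma=O(p)$, and that the empirical distributions of $(\uP_{jj})_{j\le p}$ are tight. Then
$$
\int_0^1|\pow(q)-\pow_{\sf G}(q)|\,dq\to0 .
$$
\end{thm}

The integral allows for jumps in the limiting power curve. The tightness condition is part of the standard distributional limit.

\medskip\noindent{\bf An example with no standard distributional limit.} Take
$$
\Sigma=\frac1\eps\Big(I_p-\frac{\mathbf 1\mathbf 1^\top}{2(p+1)}\Big),\qquad s=\frac1\eps\mathbf 1,\qquad\text{so that}\qquad \uP=\eps\Big(I_{2p}+\frac12\mathbf 1\mathbf 1^\top\Big).
$$
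The condition number of $\Sigma$ is less than two. The coordinates of $\uP^{1/2}g$ have the joint law of $\sqrt\eps\,(g_j+g_0/\sqrt2)$, where $g_0$ is one more independent standard Gaussian. By the first step of Appendix~\ref{app:exact}, applied to the errors $(\hu_j-\ut_j)/\tau$, their empirical distribution converges in law to the \emph{random} measure $\cN(\sqrt{\eps/2}\,g_0,\eps)$. So the hypothesis of \cite{LR19} fails, as do the eigenvalue bounds of \cite{CMW23}. Theorems~\ref{thm:main} and~\ref{thm:exact} apply for every $\delta$.

\section{Capped knockoff and ESD}\label{sec:best}

The criteria above depend on the mechanism through $\uP$. The best mechanism is governed by $P=\Sigma^{-1}$ alone. Define
$$
\ell(\Sigma)=\inf\{\eps>0:\ P_{JJ}\preceq\eps I\text{ for some }J\subseteq\{1,\dots,p\}\text{ with }|J|\ge(1-\eps)p\},
$$
and put $L_*=\limsup\ell(\Sigma)$.

\medskip\noindent{\sc Capped knockoff:} for $\eps\in\{1/p,2/p,\dots,1\}$, let $s^\eps$ solve
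$$
\text{maximize }\sum_js_j\quad\text{subject to}\quad0\le s_j\le1/\eps,\quad\diag(s)\preceq\Sigma .
$$
Take the smallest $\eps$ with $\sum_j(1-\eps s^\eps_j)\le\eps p$, and use Gaussian knockoffs with $s=(s^\eps+\lambda_{\min}(\Sigma)\mathbf 1)/2$. This is the semidefinite program of \cite{BC15} with an adaptive cap and with $\Sigma$ in place of $2\Sigma$.

\begin{thm}\label{thm:best}
Let $\theta$ satisfy Assumption~A(i), and let $\Sigma\succ0$ be arbitrary.
\begin{enumerate}
\item[(a)] Fix any knockoff mechanism, Gaussian or not, any antisymmetric statistics and any level. If the coordinates of $\theta$ are then permuted uniformly at random, the average power satisfies, at any sample size,
$$
\limsup\,(1-\pow)\ge L_*\,\Q\Big(\frac{\beta}{\alpha\sigma\sqrt{L_*}}\Big).
$$
\item[(b)] The capped knockoff has $\uS\succ0$ and $L_0\le4L_*$. If $\delta>2$, the upper bound in \eqref{eq:two} holds for it with $L$ replaced by $4(1\vee\bar\tau^2)L_*$, for every placement of the coefficients.
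\end{enumerate}
\end{thm}

Thus for $\delta>2$, if any knockoff filter is consistent, so is the capped knockoff with debiased Lasso scores. The matrix $P=\eps(I+\mathbf 1\mathbf 1^\top)$ has diagonal entries $2\eps$ but $L_*=1$. So a small diagonal of $P$, which is the criterion of \cite{LR19} for the Lasso with oracle threshold, does not suffice for any knockoff filter. Related limitations appear in \cite{LF21} and \cite[Section~5.1]{Liu24}.

\appendix

\section{Proof of Theorem~\ref{thm:gauss}}

Write $A=G\uS^{1/2}$ and $\xi=\sigma_nz_0$, where $\sigma_n=\sigma\sqrt n$ and $G,z_0$ have independent standard Gaussian entries. Put
$$
\psi(h)=\frac\lambda\zeta\|\ut+\uS^{-1/2}h\|_1,\qquad \hat h=\uS^{1/2}(\hl-\ut).
$$
Then $\hat h$ minimizes $\frac12\|\xi-Gh\|^2+n\zeta\psi(h)$, and $r=\xi-G\hat h$. Also $h^*$ is the proximal point of $\psi$ at $\tau g$. Hence
\begin{equation}\label{eq:kkt}
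G^\top r\in n\zeta\,\partial\psi(\hat h),\qquad \tau g-h^*\in\partial\psi(h^*).
\end{equation}

\subsection{Standard tools}

\noindent{\bf Lasso.} Since $A$ has a density, the Lasso solution is almost surely unique and its active columns are linearly independent \cite{Tib13}. The divergence of $r$ with respect to $\xi$ equals $N$ almost surely \cite{TT12}. Every active column satisfies $|A_j^\top r|=n\lambda$. In particular $r\neq0$ unless $\mathbf Y=0$.

\smallskip\noindent{\bf Stein.} For a standard Gaussian vector $z$ and a Lipschitz field $U$, put $\cS_z(U)=z^\top U-\operatorname{div}_zU$. For Lipschitz real $t$,
\begin{equation}\label{eq:stein}
\E[U^\top\nabla t]=\E[t\,\cS_z(U)],\qquad \E\,\cS_z(U)^2\le\E\|U\|^2+\E\|\nabla U\|_F^2 .
\end{equation}
The inequality follows from the second-order Stein formula \cite{BZ21}. We also use the Gaussian Poincar\'e inequality $\E\|U-\E U\|^2\le\E\|\nabla U\|_F^2$.

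\smallskip\noindent{\bf Gordon} \cite{Gor88,TOH15}. Let $g\in\R^{2p}$ and $g'\in\R^n$ be independent standard Gaussian vectors, and let $\Phi$ be continuous. If $h$ and $f$ range over compact sets, then for all $x$,
$$
\p\Big[\min_h\max_f\{f^\top Gh+\Phi(h,f)\}<x\Big]\le2\,\p\Big[\min_h\max_f\{\|f\|g^\top h+\|h\|g'^\top f+\Phi(h,f)\}\le x\Big].
$$
The same holds for $\min_f\max_h$. An infimum over all $h$ is handled by increasing balls. We apply this conditionally on $\xi$, and change the signs of $G$ and $g$ freely.

\smallskip\noindent{\bf Monotonicity.} Fix $G$, a unit vector $e$, and a closed $\mu$-strongly convex function $\varphi$, where $\mu\ge0$. Suppose $h$ minimizes $\frac12\|y-Gh\|^2+\varphi(h)-\eta\,e^\top h$. Write $R=y-Gh$ and $t=e^\top h$, so that $G^\top R+\eta e\in\partial\varphi(h)$. For two inputs $(y,\eta)$ and $(y',\eta')$, strong monotonicity of $\partial\varphi$ gives
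\begin{equation}\label{eq:mono}
\|R'-R\|^2+\mu\|h'-h\|^2\le(y'-y)^\top(R'-R)+(\eta'-\eta)(t'-t).
\end{equation}
At $\eta=0$, the map $y\mapsto R$ is therefore $1$-Lipschitz, and its Jacobian $V$ satisfies $\|Vu\|^2\le u^\top Vu$. Thus $\|V\|_{\rm op}\le1$ and $\|V\|_F^2\le\tr V$.

Now take $y=\xi$, $\eta=0$, and $\nu^2=\|R\|^2+\rho^2$ with $\rho>0$. Integration by parts in $z_0$ gives
$$
\frac{\sqrt n}{2\rho}\ge\E\frac{z_0^\top R}{\nu^2}=\sigma_n\,\E\frac{\tr V-2R^\top VR/\nu^2}{\nu^2}.
$$
Consequently
\begin{equation}\label{eq:trV}
\E\frac{\tr V}{\nu^2}\le\frac1{2\sigma\rho}+\frac2{\rho^2}.
\end{equation}

\subsection{The effective noise}

\begin{lem}\label{lem:tau}
We have $\sigma\le\tau=O(1)$. If $\delta>2$, then $\limsup\tau\le\bar\tau$.
\end{lem}

\begin{proof}
The lower bound is clear from \eqref{eq:fp}. The map $g\mapsto h^*$ is monotone and $\tau$-Lipschitz, so $0\le\E g^\top h^*\le2p\tau$ and $1-2p/n\le\zeta\le1$. By \eqref{eq:kkt}, $\psi(0)\ge\psi(h^*)-(\tau g-h^*)^\top h^*$. Taking expectations and using \eqref{eq:fp},
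\begin{equation}\label{eq:basic}
\frac\lambda\zeta\E\|b^*\|_1+n\zeta\tau^2\le\frac\lambda\zeta\|\theta\|_1+n\sigma^2 .
\end{equation}
Thus $\tau^2\le\sigma^2/\zeta+\lambda\|\theta\|_1/(n\zeta^2)$. This settles the cases $\delta>2$ and $\zeta\ge1/2$.

Suppose that $\zeta<1/2$ and $\tr\Sigma=O(p)$. By \eqref{eq:basic}, $\E\|b^*-\ut\|_1=O(n)$. Let $d(g)$ be the distance from $g$ to $\{x:\|\uS^{1/2}x\|_\infty\le M\}$. For a centered Gaussian vector, the probability of a centered box is at least the product of the marginal probabilities \cite{Sid67}. Also $-\log\p[|g_1|\le x]\le C/x^2$ for all $x>0$. Together with Gaussian concentration, these give
$$
\exp(-C\tr\uS/M^2)\le\p[d(g)=0]\le\exp(-(\E d)^2/2).
$$
So $\E d^2\le1+2C\tr\uS/M^2\le n/16$ for a large constant $M$ and all large $n$. Since $g^\top h^*\le d(g)\|h^*\|+M\|b^*-\ut\|_1$ and $\E\|h^*\|^2\le n\tau^2$,
$$
n\tau/2\le\E g^\top h^*\le n\tau/4+O(n).
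$$
Hence $\tau=O(1)$.
\end{proof}

\begin{lem}\label{lem:df}
We have $\sqrt n/\|r\|=O_P(1)$ and $(z_0^\top r/\sigma_n-N)/\|r\|=o_P(1)$.
\end{lem}

\begin{proof}
For the Lasso, $\tr V=N$. By \eqref{eq:trV} with $\rho=1$, $N=O_P(1)(1+\|r\|^2)$. If $\delta>2$, then $N\ge n-2p$ and the first claim follows. If $\tr\Sigma=O(p)$, then
$$
n^2\lambda^2\|\hl\|_0\le\|A\|_F^2\|r\|^2=O_P(n^2)\|r\|^2 .
$$
So $n=N+\|\hl\|_0=O_P(1)(1+\|r\|^2)$, and the first claim follows again.

Now take $\rho=n^{1/4}$ and $f=r/\nu$. By \eqref{eq:stein} and \eqref{eq:trV}, the variable
$$
\frac{\cS_{z_0}(f)}{\sigma_n}=\frac{z_0^\top r/\sigma_n-N+f^\top Vf}{\nu}
$$
has second moment at most $\sigma_n^{-2}+\E[\tr V/\nu^2]\to0$. Finally, $|f^\top Vf|\le1$ and $\nu/\|r\|\to1$ in probability.
\end{proof}

For a unit vector $f$, put $c(f)=\xi^\top f/\|\xi\|$. Let $\hat f=r/\|r\|$ and $\hat c=c(\hat f)$.

\begin{lem}\label{lem:angle}
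We have $\hat c-\sigma/\tau\to0$ in probability.
\end{lem}

\begin{proof}
Put $x_*=\sqrt{\tau^2-\sigma^2}$, $r_*=n\tau\zeta$ and $\psi_*=\E\psi(h^*)$. The functions $\|g\|$, $\|h^*\|$ and $\|\tau g-h^*\|$ are $O(1)$-Lipschitz in $g$ and have second moments $O(n)$. The Moreau envelope $\psi(h^*)+\frac12\|\tau g-h^*\|^2$ has gradient $\tau(\tau g-h^*)$, so its variance is $O(n)$. Therefore
\begin{equation}\label{eq:conc}
\|h^*\|=\sqrt n\,(x_*+o_P(1)),\qquad g^\top h^*=n\tau-r_*+o_P(n),\qquad\psi(h^*)=\psi_*+o_P(n).
\end{equation}
Define
$$
D(x)=\tau\sqrt{\sigma^2+x^2}-\sigma^2-x_*x,\qquad\Gamma(c)=\tau-\sigma c-x_*\sqrt{1-c^2}.
$$
We have $D(x_*)=D'(x_*)=0$ and $D''(x)=\tau\sigma^2(\sigma^2+x^2)^{-3/2}$. Also $2\Gamma(c)/\tau$ is the squared distance between the unit vectors $(c,\sqrt{1-c^2})$ and $(\sigma,x_*)/\tau$. By Lemma~\ref{lem:tau}, there is a constant $c_0>0$ with
\begin{equation}\label{eq:gap}
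D(x)\ge c_0\min\{(x-x_*)^2,|x-x_*|\},\qquad\Gamma(c)\ge\frac\tau2(c-\sigma/\tau)^2 .
\end{equation}
It suffices to prove that $\Gamma(\hat c)=o_P(1)$.

\smallskip\noindent{\bf Step 1: a lower bound at every point.} Write $x=\|h\|/\sqrt n$. Uniformly in $h$,
\begin{equation}\label{eq:norm}
\big\|\xi+\|h\|g'\big\|=(1+o_P(1))\,n\sqrt{\sigma^2+x^2}.
\end{equation}
By \eqref{eq:kkt} and \eqref{eq:conc}, again uniformly in $h$,
\begin{align*}
\psi(h)-\tau g^\top h&\ge\psi(h^*)-\tau g^\top h^*+\|h^*\|^2-\|h^*\|\|h\|\\
&\ge\psi_*+\tau r_*-n\sigma^2-nx_*x-o_P(n)(1+x).
\end{align*}
Gordon's inequality, with $f$ on the unit sphere, replaces $\|\xi-Gh\|$ by $\big\|\xi+\|h\|g'\big\|-g^\top h$. Apply it to
$$
\tau\|\xi-Gh\|+\psi(h)-nD(x)+\eps n(1+x)
$$
for each fixed $\eps>0$. We obtain, uniformly in $h$,
\begin{equation}\label{eq:G1}
\tau\|\xi-Gh\|+\psi(h)\ge\tau r_*+\psi_*+nD(x)-o_P(n)(1+x).
\end{equation}

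\smallskip\noindent{\bf Step 2: bounds on every level set.} Fix any deterministic positive sequence $\eps_p\to0$, and let
$$
C_l=\{h:\|h\|\le\sqrt n(x_*+\eps_p),\ \psi(h)\le l\},\qquad w(l)=\E\max_{h\in C_l}g^\top h .
$$
We claim that, uniformly over all $l$ with $C_l\ne\emptyset$ and all unit vectors $f$,
\begin{align}
\min_{h\in C_l}f^\top(\xi-Gh)&\le n\tau-w(l)-n\Gamma(c(f))+o_P(n),\label{eq:G2}\\
\min_{h\in C_l,\ \|h\|\ge\sqrt n(x_*-\eps_p)}\|\xi-Gh\|&\ge n\tau-w(l)-o_P(n).\label{eq:G3}
\end{align}

First take one deterministic sequence of levels. Then $\max_{C_l}g^\top h=w(l)+O_P(\sqrt n)$, and \eqref{eq:G3} follows from \eqref{eq:norm} and Gordon's inequality. For \eqref{eq:G2}, apply Gordon's inequality to
$$
\min_{\|f\|=1}\max_{h\in C_l}\Big\{f^\top(Gh-\xi)+n\sigma c(f)+nx_*\sqrt{1-c(f)^2}\Big\}.
$$
Uniformly in $f$, we have $f^\top\xi=n\sigma c(f)+o_P(n)$ and
$$
|g'^\top f|\le|g'^\top\xi|/\|\xi\|+\|g'\|\sqrt{1-c(f)^2}.
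$$
So the comparison problem has value at least $w(l)-o_P(n)$, which gives \eqref{eq:G2}.

For uniformity in $l$, note that $w$ is nondecreasing, eventually constant, and takes values in $[0,O(n)]$. It is concave by convexity of $\psi$, as for the localized widths in \cite{Cha14}, and right-continuous by compactness. Hence it is continuous on its domain. For fixed $\eps>0$, choose $O(1/\eps)$ levels, from the least admissible level to one at which $C_l$ is the whole ball, with consecutive values of $w$ at most $\eps n$ apart. Both bounds hold at these levels simultaneously. Round $l$ down in \eqref{eq:G2} and up in \eqref{eq:G3}, at a cost of $\eps n$. Since $\eps$ is arbitrary, the claim follows.

\smallskip\noindent{\bf Step 3: optimality of $\hat h$.} Put $\gamma=\|r\|/r_*$ and $\hat x=\|\hat h\|/\sqrt n$. By \eqref{eq:kkt}, every $h$ satisfies
\begin{equation}\label{eq:sub}
\gamma\tau\,\hat f^\top(\xi-Gh)+\psi(h)\ge\gamma\tau\|r\|+\psi(\hat h).
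\end{equation}
By \eqref{eq:conc}, we can choose $\eps_p\to0$ such that $h^*\in C_l$ with probability tending to one, where $l=\psi_*+\eps_pn$. Then $w(l)\ge n\tau-r_*-o(n)$. By \eqref{eq:G2}, for some $h\in C_l$ the left side of \eqref{eq:sub} is at most
$$
\gamma\tau\big(r_*-n\Gamma(\hat c)+o_P(n)\big)+\psi_*+o(n).
$$
Bound $\psi(\hat h)$ from below by \eqref{eq:G1}. After rearranging,
$$
\tau r_*(\gamma-1)^2+n\gamma\tau\,\Gamma(\hat c)+nD(\hat x)\le o_P(n)(1+\gamma+\hat x).
$$
By \eqref{eq:gap}, $\hat x\le x_*+1+D(\hat x)/c_0$. So with probability tending to one,
\begin{equation}\label{eq:dich}
\gamma\tau\,\Gamma(\hat c)+\tfrac12D(\hat x)\le o_P(1)(1+\gamma).
\end{equation}
On $\{\gamma\ge1\}$, this gives $\Gamma(\hat c)=o_P(1)$.

On $\{\gamma<1\}$, \eqref{eq:dich} gives $\hat x-x_*=o_P(1)$. Choose a new sequence $\eps_p\to0$ with $\p[\gamma<1,\ |\hat x-x_*|>\eps_p]\to0$, and use Step~2 at the random level $l=\psi(\hat h)$. By \eqref{eq:G3}, \eqref{eq:sub} and \eqref{eq:G2}, in this order,
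$$
n\tau-w(l)-o_P(n)\le\|r\|\le\min_{h\in C_l}\hat f^\top(\xi-Gh)\le n\tau-w(l)-n\Gamma(\hat c)+o_P(n).
$$
Thus $\Gamma(\hat c)=o_P(1)$ on this event too.
\end{proof}

Lemmas~\ref{lem:df} and~\ref{lem:angle} give $N/\|r\|=\hat c/\sigma+o_P(1)=1/\tau+o_P(1)$. With Lemma~\ref{lem:tau}, this proves the first claim of Theorem~\ref{thm:gauss} and shows that $\p[N=0]\to0$.

\subsection{Normality without curvature}

We may assume $a\ne0$. Put
$$
\omega=(a^\top\uP a)^{1/2},\qquad e=\uS^{-1/2}a/\omega,\qquad z=Ge,\qquad \hat t=e^\top\hat h .
$$
Then $\omega=O(1)$ and $\omega\hat t=O_P(1)$. On $\{N>0\}$,
\begin{equation}\label{eq:rep}
a^\top(\hu-\ut)=\omega\,(z^\top r+\hat tN)/N .
\end{equation}
The variables $z$, $z_0$ and $G(I-ee^\top)$ are independent. We differentiate in one of them with the others fixed.

\smallskip\noindent{\bf Step 1: a regularized problem.} Let $\rho=n^{1/4}$ and $B=n^{1/16}/\omega$. For $\mu>0$, let $\varphi(h)=n\zeta\psi(h)+\frac\mu2\|h\|^2$ if $|e^\top h|\le B$, and $\varphi(h)=\infty$ otherwise. Let $R,t,V,\nu$ refer to this penalty at $(y,\eta)=(\xi,0)$, and put $f=R/\nu$.

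The event $\{|\hat t|\le B\}$ has probability tending to one. On it, the regularized solution has norm at most $\|\hat h\|$, and its limit points as $\mu\to0$ solve the Lasso problem. By uniqueness, $(R,t)\to(r,\hat t)$ as $\mu\to0$ for fixed $p$. The moment bounds below do not depend on $\mu$.

\smallskip\noindent{\bf Step 2: the derivative in $z$.} Let $(R',t')$ correspond to $z+u$. The optimality conditions show that this is also the solution for the original $G$ with input $(y',\eta')=(\xi-t'u,\ u^\top R')$. By \eqref{eq:mono},
\begin{equation}\label{eq:monoz}
\|R'-R\|^2+\mu(t'-t)^2\le-t'u^\top(R'-R)+(u^\top R')(t'-t).
\end{equation}
We have $|t'|\le B$ and $\|R'\|^2\le\|\xi\|^2+2\varphi(0)$, so $R$ and $t$ are Lipschitz in $z$. Let $J$ be the Jacobian of $R$ in $z$. We work at a point where $J$, $V$ and $\nabla_zt$ exist, which is almost every point.

If $u\perp R$, the perturbation $\eps u$ has $\eta'=O(\eps^2)$ and $y'=\xi-\eps tu+O(\eps^2)$. By \eqref{eq:mono}, the residual is Lipschitz in $\eta$, uniformly in $y$. Hence
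\begin{equation}\label{eq:J}
Ju=-tVu\qquad\text{for all }u\perp R .
\end{equation}
If $R\ne0$, put $v=R/\|R\|$, take $u=\eps v$ in \eqref{eq:monoz}, and let $\eps\to0$. This gives $\|Jv\|^2\le|t|\,\|Jv\|+R^\top\nabla_zt$, so $\|Jv\|^2\le t^2+2R^\top\nabla_zt$. Adding the directions orthogonal to $R$,
\begin{equation}\label{eq:JF}
\|J\|_F^2\le B^2(\tr V+1)+2R^\top\nabla_zt .
\end{equation}
This also holds if $R=0$, by \eqref{eq:J}.

\smallskip\noindent{\bf Step 3: a self-bounding inequality.} Let $\Lambda=\E[\|J\|_F^2/\nu^2]$, which is finite by \eqref{eq:monoz}. The field $R/\nu^2$ has norm at most $1/(2\rho)$ and Jacobian $(I-2ff^\top)J/\nu^2$, where $\|I-2ff^\top\|_{\rm op}\le1$. By \eqref{eq:stein},
$$
\E\frac{R^\top\nabla_zt}{\nu^2}=\E\big[t\,\cS_z(R/\nu^2)\big]\le\frac B\rho\sqrt{\tfrac14+\Lambda}\le\frac B{2\rho}+\frac{B^2}{\rho^2}+\frac\Lambda4 .
$$
Divide \eqref{eq:JF} by $\nu^2$, take expectations, and move $\Lambda/2$ to the left:
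$$
\Lambda\le2B^2\,\E\frac{\tr V}{\nu^2}+\frac{6B^2}{\rho^2}+\frac{2B}\rho .
$$
By \eqref{eq:trV} and the choice of $B$ and $\rho$, we get $\omega^2\Lambda=O(n^{-1/8})$, uniformly in $\mu$.

\smallskip\noindent{\bf Step 4: linearization.} With $\Pi=I-ff^\top$, the Jacobians of $f$ in $z$ and $z_0$ are $\Pi J/\nu$ and $\sigma_n\Pi V/\nu$. Therefore
\begin{equation}\label{eq:dec}
z^\top f+\frac t{\sigma_n}z_0^\top f=\cS_z(f)+\frac t{\sigma_n}\cS_{z_0}(f)+\frac{\tr(\Pi(J+tV))}\nu .
\end{equation}
The second term on the right has second moment at most $B^2(\sigma_n^{-2}+\E[\tr V/\nu^2])$. By \eqref{eq:J}, $J+tV$ has rank at most one, so the third term is at most $(\|J\|_F+B)/\nu$ in absolute value. After multiplication by $\omega$, both tend to zero in $L^2$.

For the first term we argue as in \cite{BZ23}. Let $\bar f$ be the expectation of $f$ over $z$ alone. Put $Z=z^\top\bar f/\|\bar f\|$, using a fixed unit vector if $\bar f=0$. Then $Z\sim\cN(0,1)$. By the Poincar\'e inequality and \eqref{eq:stein},
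$$
\E\|f-\bar f\|^2\le\Lambda,\qquad\E\big(\cS_z(f)-\|\bar f\|Z\big)^2=\E\,\cS_z(f-\bar f)^2\le2\Lambda .
$$
So $\omega$ times the left side of \eqref{eq:dec} equals $\omega\|f\|Z+o_P(1)$, for any sequence $\mu=\mu_p$.

By Step~1, we can choose $\mu_p$ so small that replacing $(R,t)$ by $(r,\hat t)$ changes $\|f\|$ and the left side of \eqref{eq:dec} by $o_P(1)$. By Lemma~\ref{lem:df}, $\rho/\|r\|\to0$ in probability. Hence
$$
\omega\,\frac{z^\top r+\hat t\,z_0^\top r/\sigma_n}{\|r\|}=\omega Z+o_P(1).
$$
Since $\omega\hat t=O_P(1)$, Lemma~\ref{lem:df} lets us replace $z_0^\top r/\sigma_n$ by $N$. Multiply by $\|r\|/N=\tau+o_P(1)$ and use \eqref{eq:rep}. This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:two}}

Passing to sums and differences of paired coordinates turns $\uS$ into a block diagonal matrix with blocks $2\Sigma-\diag(s)$ and $\diag(s)$. Thus
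\begin{equation}\label{eq:Pjj}
\uP_{jj}=\uP_{j+p,j+p}=\frac{a_j^2+b_j^2}4,\qquad a_j^2=2\big[(2\Sigma-\diag(s))^{-1}\big]_{jj},\qquad b_j^2=\frac2{s_j}.
\end{equation}
Under $\cN(0,\uP)$, the sum and the difference of coordinates $j$ and $j+p$ are independent, with variances $a_j^2$ and $b_j^2$.

\medskip\noindent{\bf Proof of \eqref{eq:up}.} Fix $L'>L$ and put $t=L'^{1/4}$. Call $j$ bad if $|\hu_j-\theta_j|\ge t$ or $|\hu_{j+p}|\ge t$, and let $W$ be the number of bad indices. For large $p$, at most $L'p$ indices have $\tau^2\uP_{jj}\ge L'$. By Theorem~\ref{thm:gauss}, every other $M$-regular index is bad with probability at most $4\Q(L'^{-1/4})+o(1)\le6L'+o(1)$, where we used the fourth moment of a Gaussian. Letting $M\to\infty$ gives $\limsup\E W/p\le7L'$.

Let $k=\#\{j:|\theta_j|>3t\}$, so that $\liminf k/p\ge\alpha(1-F(3t))$. At most $W$ scores are $\le-t$, and at least $k-W$ scores in $\cH$ are $\ge t$. If $1+W\le q(k-W)$, then \eqref{eq:thr} holds at $t$. It then holds at the smallest $|\Delta_j|\ge t$, and every score $\ge t$ is selected. In all cases, therefore,
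$$
|\hat S\cap\cH|\ge k-W-(1+W)/q .
$$
Taking expectations gives $\limsup(1-\pow)\le F(3t)+14L'/(\alpha q)$. Let $L'\downarrow L$ and use the right-continuity of $F$.

\medskip\noindent{\bf Proof of \eqref{eq:low}.} Put $u_j=\hu_j+\hu_{j+p}$ and $v_j=\hu_j-\hu_{j+p}$. If $u_jv_j<0$, then $\Delta_j<0$ and $j$ is not selected.

Take any sequence of $M$-regular indices with $|\theta_j|\ge1/M$. Pass to a subsequence along which $\tau$ and $\theta_j$ converge and $a_j,b_j$ converge in $[0,\infty]$. By Theorem~\ref{thm:gauss} and the Cram\'er--Wold device, the pair $(u_j/(1+a_j),\,v_j/(1+b_j))$ has the same limit in law as
$$
\Big(\frac{\theta_j+\tau a_jZ}{1+a_j},\ \frac{\theta_j+\tau b_jZ'}{1+b_j}\Big),
$$
where $Z,Z'$ are independent standard Gaussians. Each limiting coordinate has positive variance or nonzero mean, so it has no atom at zero. With $x_j=\Q(|\theta_j|/(\tau a_j))$ and $y_j=\Q(|\theta_j|/(\tau b_j))$, it follows that
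$$
\p[u_jv_j<0]=x_j(1-y_j)+y_j(1-x_j)+o(1)\ge(x_j\vee y_j)-o(1),
$$
uniformly over these indices. The inequality uses $x_j,y_j\le1/2$. By \eqref{eq:Pjj}, $a_j^2\vee b_j^2\ge2\uP_{jj}$. The discarded indices form an asymptotic fraction at most $O(1/M)+F(1/M)$ of $\cH$. Letting $M\to\infty$ proves \eqref{eq:low}.

\medskip\noindent{\bf Proof of \eqref{eq:two}.} For the upper bound, use $\fdr\le q$ and \eqref{eq:up} with $q=\sqrt L$. If $L=0$, let $q\downarrow0$, and if $L=1$ the bound is trivial. Balance is not used here.

For the lower bound, take $L/2<L'<L$. Along a subsequence, more than $L'p$ indices have $\tau^2\uP_{jj}\ge L'$. By balance, so does a fraction at least $L'-o(1)$ of $\cH$. By Markov's inequality, a fraction at most $L/2+o(1)$ of $\cH$ has $|\theta_j|>2\beta/(\alpha L)$. Insert the remaining indices in \eqref{eq:low} and let $L'\uparrow L$.

\medskip\noindent{\bf Proof of Corollary~\ref{cor:two}.} Combine Lemma~\ref{lem:tau} with the inequality $\|cx\|_\LP\le(1\vee c)\|x\|_\LP$, applied with $c=\tau^2$ and $c=\tau^{-2}$.\qed

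\section{Proof of Proposition~\ref{prop:sharp}}

Fix $\gamma\in(0,1-\delta/2)$, and fix $M$ with $\pi_M:=\p[1/M<|\Theta|<M]>0$. Split the indices into three classes: the nulls, those with $1/M<|\theta_j|<M$, and the rest. Let $J$ contain a fraction $\gamma$ of each class, up to rounding. For $\kappa\ge1$, put $\Sigma_{jj}=\kappa$ on $J$ and $\Sigma_{jj}=\kappa^4$ off $J$, and take $\diag(s)=\Sigma$. Then $\uP_{jj}=1/\Sigma_{jj}\le1/\kappa$, the support is balanced, and $\tr\Sigma=O(p)$.

Since $\uS$ is diagonal, $b^*_j$ is the soft thresholding of $\ut_j+\tau g_j\uS_{jj}^{-1/2}$ at level $\lambda/(\zeta\uS_{jj})$. By integration by parts and \eqref{eq:fp},
$$
\sum_{j\le2p}\p[b^*_j\ne0]=n(1-\zeta)<n .
$$
Let $x=\lambda/(\zeta\tau\kappa^2)$. Each of the $2(p-|J|)$ coordinates of variance $\kappa^4$ has $\p[b_j^*\neq0]\ge2\Q(x)$. Hence $2\Q(x)\le\delta/(2(1-\gamma))+o(1)$, and this limit is less than one. So for large $p$, $x\ge x_0$ for some $x_0>0$ depending only on $\delta$ and $\gamma$.

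On $J$ the threshold is $x\tau\kappa\ge x_0\tau\kappa$. Take $\kappa\ge(1+M/\sigma)/x_0$. For $j\in J$ with $|\theta_j|<M$, the event $|g_j|\le1$ then forces $b^*_j=0$, and this event has probability above $1/2$. By \eqref{eq:fp},
$$
n\tau^2\ge\frac{\kappa}{2M^2}\,(\gamma\pi_M-o(1))\,p .
$$
Since $\uP_{jj}=1/\kappa$ on $J$, we get $L\ge\min\{\gamma,\gamma\pi_M/(2\delta M^2)\}$. This bound is free of $\kappa$ and $\lambda$, and \eqref{eq:two} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $\mu_p$ be the empirical distribution of the pairs $(m_j,\Delta_j)$, where $m_j$ is the indicator of $j\in\cH$. Let $\mu^{\sf G}_p$ be its analogue in the Gaussian model.

\smallskip\noindent{\bf Step 1: a common limit.} For bounded Lipschitz $f_1,\dots,f_k$, the quantity $\E\prod_i\mu_p(f_i)$ is an average over $k$-tuples of indices. Each term is the expectation of a bounded Lipschitz function of at most $2k$ coordinates of $\hu-\ut$, with uniform constants.

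Keep the tuples whose indices are $M$-regular and satisfy $\uP_{jj}\le M$. The fraction of other tuples vanishes as $M\to\infty$, uniformly in $p$. For the tuples kept, the covariance matrices are bounded. Theorem~\ref{thm:gauss} and the Cram\'er--Wold device, applied along subsequences, show that each term differs from its Gaussian analogue by $o(1)$, uniformly. Thus
$$
\E\prod_i\mu_p(f_i)-\E\prod_i\mu^{\sf G}_p(f_i)\to0 .
$$
The mean measures are tight, and hence so are the laws of $\mu_p$ and $\mu_p^{\sf G}$. These mixed moments determine the law of a random probability measure. So every subsequence has a further subsequence along which $\mu_p$ and $\mu_p^{\sf G}$ converge in law to the same random measure $\mu$.

\smallskip\noindent{\bf Step 2: no atoms.} In the Gaussian model, coordinate $j$ has conditional variance $\tau^2/\Sigma_{jj}$ given all the others. So $\p[|\Delta_j-\Delta_{j'}|<\eps]\le2\eps\sqrt{\Sigma_{jj}}/\sigma$ for $j\ne j'$. Averaging and using $\tr\Sigma=O(p)$,
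$$
\E\,(\mu^{\sf G}_p\otimes\mu^{\sf G}_p)\{|\Delta-\Delta'|<\eps\}\le1/p+C\eps .
$$
By lower semicontinuity, the same expectation for $\mu$ is at most $C\eps$. Hence, almost surely, $\Delta$ has no atoms under $\mu$.

\smallskip\noindent{\bf Step 3: the threshold.} With $\max\emptyset=0$,
$$
\frac{|\hat S\cap\cH|}p=\max\Big\{\mu_p\{m=1,\Delta\ge t\}:\ t>0,\ \tfrac1p+\mu_p\{\Delta\le-t\}\le q\,\mu_p\{\Delta\ge t\}\Big\}.
$$
Define the nondecreasing function
$$
H(q)=\sup\big\{\mu\{m=1,\Delta\ge t\}:\ t\in[0,\infty],\ \mu\{\Delta\le-t\}\le q\,\mu\{\Delta\ge t\}\big\}.
$$
By Skorokhod's representation, we may assume that $\mu_p\to\mu$ almost surely. By Step~2, the three tail functions then converge uniformly in $t$ to continuous limits. Compactness of $[0,\infty]$ gives $\limsup|\hat S\cap\cH|/p\le H(q)$.

Now let $q'<q$, and let $t$ be admissible for $H(q')$ with $\mu\{\Delta\ge t\}>0$. At $t$ and slightly above it, the constraint at level $q$ holds strictly for $\mu$. It therefore holds for $\mu_p$ when $p$ is large, which gives $\liminf|\hat S\cap\cH|/p\ge H(q')$.

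It follows that $\pow(q)\to\E H(q)/\alpha$ at every continuity point of $\E H$. The same holds for $\pow_{\sf G}(q)$. A monotone function has countably many discontinuities, so dominated convergence completes the proof.\qed

\section{Proof of Theorem~\ref{thm:best}}

Let $I_J$ be the coordinate projection onto $J$. Then
\begin{equation}\label{eq:equiv}
I_J\preceq\eps\Sigma\iff P_{JJ}\preceq\eps I,
\end{equation}
because both sides say that $\|\Sigma^{-1/2}I_J\|_{\rm op}^2\le\eps$.

\medskip\noindent{\bf Part (a).} Every mechanism satisfies \eqref{eq:cov}, with $\E(X_j-\tilde X_j)^2=2s_j$. Fix $\theta$ and $j$, and let $A'$ be $A$ with columns $j$ and $j+p$ exchanged. Since $A'$ has the law of $A$ and the statistic is antisymmetric,
$$
2\,\p[\Delta_j\le0]=\p[\Delta_j(A,A\ut+\xi)\le0]+\p[\Delta_j(A,A'\ut+\xi)\ge0].
$$
Given $A$, the right side is at least the total error of a test between two Gaussian laws with means $A\ut$ and $A'\ut$. By the Neyman--Pearson lemma, it is at least $2\Q(\|(A-A')\ut\|/(2\sigma\sqrt n))$. We have $\E\|(A-A')\ut\|^2=2ns_j\theta_j^2$, and $x\mapsto\Q(\sqrt x)$ is convex. Hence
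$$
\p[j\notin\hat S]\ge\Q\big(|\theta_j|\sqrt{s_j/2}\,/\sigma\big).
$$

Let $0<\eps<\ell(\Sigma)$ and $J=\{j:s_j\ge2/\eps\}$. By \eqref{eq:cov} and \eqref{eq:equiv}, $P_{JJ}\preceq\eps I$, so $|J|<(1-\eps)p$. Each nonzero coefficient is thus placed outside $J$ with probability greater than $\eps$. By convexity of $\Q$ on $[0,\infty)$,
$$
1-\pow\ge\eps\,\Q\Big(\frac{\|\theta\|_1}{\|\theta\|_0\,\sigma\sqrt\eps}\Big).
$$
Take a subsequence with $\ell(\Sigma)\to L_*$ and let $\eps\uparrow L_*$. If $L_*=0$, there is nothing to prove.

\medskip\noindent{\bf Part (b).} The value $\eps=1$ always passes the test in the construction. If $\eps>\ell(\Sigma)$, then by \eqref{eq:equiv} the vector equal to $1/\eps$ on a suitable set of at least $(1-\eps)p$ indices, and zero elsewhere, is feasible. So $\eps$ passes the test, and the chosen value satisfies $\eps\le\ell(\Sigma)+1/p$.

By Markov's inequality, $s_j^\eps>1/(2\eps)$ for all but at most $2\eps p$ indices. The final vector $s$ satisfies $0\prec\diag(s)\preceq\Sigma$, so $2\Sigma-\diag(s)\succeq\diag(s)$ and $\uS\succ0$. By \eqref{eq:Pjj}, $\uP_{jj}\le1/s_j<4\eps$ for all but at most $2\eps p$ indices. Hence $L_0\le4L_*$. The last claim follows from Corollary~\ref{cor:two} and the upper bound in \eqref{eq:two}, which does not use balance.\qed

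\end{document}
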